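# The Worst-Case Price of Privacy in Peer-Review Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference that corrects for its reviewers' miscalibration may reveal who reviewed which paper. Ding, Kamath, Wang and Shah determined the resulting tradeoff for two given reviewers. We ask how much accuracy privacy can cost when there are $n$ reviewers whose miscalibration is known but arbitrary. We first show that every paper's quality percentile has an unbiased estimate that makes no use of the assignment. We then prove that the best correlation with the true percentiles that a private conference can guarantee is $(1+o(1))(3\pi/4n)^{1/3}$, and we give an explicit algorithm that attains it. Rules that use only a paper's own score can guarantee exactly $n^{-1/2}$. Finally, if the conference accepts half of the papers and may leak $L$ bits to a maximum a posteriori adversary, its worst-case advantage over a lottery is of order $\min\{1,\ n^{-1/3}+\sqrt{L/n}\}$.

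## 1 Introduction

Reviewers use rating scales differently, and a conference that knows their habits can correct for them. Ding, Kamath, Wang and Shah [1] observed that the correction endangers anonymity: when scores are public, accepting a low-scoring paper suggests that its reviewer was strict. For two papers and two given reviewers, they found the Pareto frontier between the error of the conference and the error of an adversary who guesses the assignment.

In their noiseless model, privacy is free at two extremes. If the reviewers are identical, there is nothing to correct. If their score ranges are disjoint, the scores already identify them, and the correction reveals nothing more. The cost arises in between, and this raises two questions.

**Question 1: How expensive can privacy be?** With $n$ reviewers and no noise, a conference that ignores privacy recovers every quality exactly. How much of this accuracy can a private conference keep, whatever the miscalibration functions are?

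**Question 2: How much leakage does it take to do better?** For two reviewers the tradeoff is linear [1]. What is the worst-case tradeoff in a large conference?

We answer both in the noiseless model of [1], extended to $n$ papers and $n$ reviewers. Our contributions are as follows.

- We give a private calibration rule that is exactly unbiased for all miscalibration functions. It subtracts the observed rank of a score from its expected rank.
- We determine the worst-case accuracy of private calibration, including the leading constant. One efficient algorithm achieves correlation $(1-o(1))(3\pi/4n)^{1/3}$ for every panel of reviewers, and we construct panels on which no private strategy does asymptotically better.
- We determine the worst-case tradeoff between acceptance error and leakage up to constant factors. The first $n^{1/3}$ bits of leakage improve the advantage over a lottery by only a constant factor.

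## 2 Related Work

The closest work is [1], whose model and adversary we use. It treats two fixed reviewers and lists larger conferences as an open direction. It does not consider the worst case over miscalibration functions. Wang and Shah [2] allow arbitrary *unknown* miscalibration and show that scores can beat a coin toss, by a margin that depends on the instance. Calibration without a privacy constraint is studied in [3, 4], among others, and deanonymization through the timing of reviews is studied in [5]. Our measure of leakage is the min-entropy leakage of [6], conditioned on the scores.

A private conference sees independent observations from known distributions in a random order. This is the position of the permutation-invariant oracle in compound decision theory, which [7, 8, 9] compare with the separable oracle that sees a single observation. Those comparisons concern the estimation of parameters, chiefly Gaussian and Poisson means. We estimate each observation's own percentile and take the worst case over all continuous distributions.

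Fan, Wee and Yang [10] study posteriors of one-dimensional matchings in which each point has a bounded number of plausible partners, and they find that global ranks matter. In our hardest panels, a typical score has order $n^{2/3}$ plausible reviewers. One of our examples is an infinite-server queue with unlabeled departures, a setting studied in [11].

Several of our tools are classical. Conditional expectations of ranks appear in Hájek's projection method [12]. Our swapping identities are instances of Stein's exchangeable pairs [13], which we combine with Hoeffding's decomposition [14]. The squared-sine density in our construction is the known minimizer of Fisher information on an interval; see [15].

## 3 Problem Formulation and Preliminaries

Table 1 collects the main notation.

| Notation | Meaning |
|---|---|
| $u_i=\Phi(\theta_i^*)$ | True percentile of paper $i$ |
| $s_i$, $S=[s_1,\dots,s_n]$ | Score of paper $i$, and all scores |
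| $\mathcal A(i)$ | Reviewer of paper $i$ |
| $\beta_j$, $F_j$ | Miscalibration function and score c.d.f. of reviewer $j$ |
| $X_j$, $U_j$ | Score and percentile of the paper assigned to reviewer $j$ |
| $V(s)$ | $\sum_j F_j(s)(1-F_j(s))$ |
| $\mathcal E_C$, $L$ | Error of the conference, and leakage in bits |

*Table 1: Notation.*

**Papers and reviewers.** There are $n\ge2$ papers and $n$ reviewers. The qualities $\theta_i^*$ are i.i.d. standard normal, with c.d.f. $\Phi$. The percentiles $u_i=\Phi(\theta_i^*)$ are therefore uniform on $[0,1]$.

**Reviewer assignment.** The assignment $\mathcal A$ is a uniformly random bijection from papers to reviewers, independent of the qualities. Only the conference knows it.

**Miscalibration and reviewer scores.** Reviewer $j$ has a publicly known, continuous, strictly increasing function $\beta_j$. We call $(\beta_1,\dots,\beta_n)$ a *panel*. The scores $s_i=\beta_{\mathcal A(i)}(\theta_i^*)$ are public. Let $F_j$ be the c.d.f. of $\beta_j(\theta^*)$, and let $f_j$ be its density when it has one. The scores $X_1,\dots,X_n$, indexed by reviewer, are independent, and $U_j=F_j(X_j)$.

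We do not require $\beta_j$ to be onto $\mathbb R$. Mixing a vanishing amount of $\Phi$ into each $F_j$ makes it onto and changes the best accuracy of private strategies arbitrarily little.

**Conference's error.** A strategy draws a public output from a publicly known distribution $g(\cdot\mid S,\mathcal A)$. We consider two kinds of output.

(a) *Calibrated scores* $y_1,\dots,y_n$. Their accuracy is the correlation between $y_I$ and $u_I$ for a uniformly random paper $I$. We call this the correlation of the strategy.

(b) *Decisions*, for even $n$. The conference accepts $n/2$ papers, and $\mathcal E_C$ is the expected fraction of accepted papers that are not in the better half. For $n=2$ this is the average-case error of [1]. A lottery has $\mathcal E_C=1/2$.

**Privacy.** As in [1], an adversary sees the scores and the output and guesses the assignment by maximum a posteriori (MAP) estimation. A strategy *leaks at most $L$ bits* if, for almost every $S$,
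$$\Pr(\text{adversary is correct}\mid S)\le 2^L\max_A\Pr(\mathcal A=A\mid S).$$
At $L=0$, the adversary does no better than it would from the scores alone.

A strategy is *private* if $g(\cdot\mid S,A)$ does not depend on $A$. A private strategy has zero leakage. It also gives no help to an adversary with side information or a different target, since its output can be simulated from the scores. Our zero-leakage algorithms are private in this strong sense, while our impossibility results assume only the MAP condition.

**Goal.** We seek the best accuracy that can be guaranteed for every panel. The strategy may depend on the panel.

## 4 Main Results

We begin with an unbiased private estimate. We then treat calibrated scores and decisions in turn.

### 4.1 Preliminaries

Define
$$x_i=\sum_{j=1}^nF_j(s_i),\qquad \widehat u_i=x_i-\#\{l:s_l<s_i\}.\tag{4.1}$$
Thus $\widehat u_i$ is the expected number of scores below the value $s_i$, minus the observed number. It does not involve the assignment.

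**Proposition 4.1.** *For every panel and every paper $i$,*
$$\mathbb E[\widehat u_i\mid u_i,\mathcal A]=u_i,\qquad \operatorname{Var}(\widehat u_i\mid u_i,\mathcal A)=V(s_i)-u_i(1-u_i).$$

The proof is in Appendix A.1. The idea is that each of the other reviewers contributes the same amount, on average, to the two terms of (4.1). The paper's own reviewer contributes $u_i$ to the first term and nothing to the second. The correct calibration is therefore left over, although the formula never identifies that reviewer.

The estimate uses the scores of the other papers, even though their qualities are independent of $u_i$. The next result shows what can be guaranteed without them.

**Proposition 4.2.** *For every panel, some rule of the form $y_i=\psi(s_i)$ has correlation at least $n^{-1/2}$. For some panel, no such rule has larger correlation.*

The proof is in Appendix A.2.

### 4.2 Calibrated Scores

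Algorithm 1 combines the two public signals $x_i$ and $\widehat u_i$. Its weights depend on the panel only through $x_i$.

> **Algorithm 1: Private calibration of scores**
>
> **Input:** scores $S$ and c.d.f.s $F_1,\dots,F_n$.
>
> 1. Set $\varepsilon=n^{-1/7}$, and define $v>0$ by $12v^3\int_\varepsilon^{\pi-\varepsilon}\sin^2\omega\,d\omega=n$.
> 2. For each paper $i$, compute $x_i$ and $\widehat u_i$ from (4.1).
> 3. Find $\omega_i\in[\varepsilon,\pi-\varepsilon]$ with $12v^3\int_\varepsilon^{\omega_i}\sin^2\omega\,d\omega=x_i$.
> 4. Output
> $$y_i=\frac12-\frac{\cot\omega_i}{12v}+\frac{1-\varepsilon}{12v^2\sin^2\omega_i}\Big(\widehat u_i-\frac12\Big).$$

**Theorem 4.3.** *As $n\to\infty$, the following hold.*

*(1) Algorithm 1 is private, and for every panel its correlation is at least*
$$(1-o(1))\Big(\frac{3\pi}{4n}\Big)^{1/3},$$
*where the $o(1)$ term does not depend on the panel.*

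*(2) There are panels of the form $\beta_j(\theta)=a_j\Phi(\theta)+b_j$ on which every strategy with zero leakage has correlation at most*
$$(1+o(1))\Big(\frac{3\pi}{4n}\Big)^{1/3}.$$

The two parts are proved in Appendices A.3 and A.4. We now explain the result informally.

The quantity $V(s)$ measures how many reviewers could plausibly score on either side of $s$. If $V$ is large somewhere, then the score ranges overlap heavily and the raw scores are informative. If $V$ is small everywhere, then $\widehat u_i$ has small variance. No panel can suppress both signals.

More quantitatively, regard $V$ as a function of $x=\sum_jF_j(s)\in[0,n]$. At position $x$, the raw score explains variance $V'(x)^2/4$ of the percentile, and $\widehat u_i$ explains about $1/(144V(x))$ more. The minimum of
$$\int_0^n\Big(\frac{V'^2}{4}+\frac1{144V}\Big)dx,\qquad V(0)=V(n)=0,$$
is attained by a cycloid and equals $\frac\pi8(n/6\pi)^{1/3}$. Multiplying by $12/n$ gives $(3\pi/4n)^{2/3}$.

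The harder half of the theorem is part (2), which must exclude every other function of the $n$ scores. In our panels the scales $a_j$ are approximately exponentially distributed, and the biases follow a squared-sine density on an interval of length $(4\pi^2n/3)^{1/3}$. The exponential law is chosen because it leaves asymptotically no information about a paper beyond its score and its rank.

### 4.3 Acceptance Decisions

We now allow leakage. Write $\sigma_i=\operatorname{sign}(u_i-\frac12)$, which the conference can compute from the assignment.

> **Algorithm 2: Decisions with a leakage budget**
>
> **Input:** scores $S$, assignment $\mathcal A$, c.d.f.s $F_j$, and budget $L$. Set $\tau=n^{1/3}$.
>
> 1. If $L\ge\tau$, split the papers into $\min\{\lfloor L\rfloor,n\}$ fixed blocks whose sizes differ by at most one. Let $y_i=1$ if the sum of $\sigma_l$ over the block of $i$ is nonnegative, and $y_i=-1$ otherwise.
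> 2. Otherwise, if $V(t)\ge\tau^2/2$ for some $t$, fix such a $t$ and let $y_i=\operatorname{sign}(s_i-t)$.
> 3. Otherwise, let $y_i=\sin\big((\widehat u_i-\frac12)/\tau\big)$.
> 4. Accept $n/2$ papers at random, including paper $i$ with probability $\frac12+\frac14(y_i-\bar y)$, where $\bar y$ is the mean of the $y_l$.

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large even $n$ and all $L\ge0$. Let*
$$r=\min\{1,\ n^{-1/3}+\sqrt{L/n}\}.$$

*(1) For every panel, Algorithm 2 leaks at most $L$ bits and has $\mathcal E_C\le\frac12-cr$. It is private when $L<n^{1/3}$.*

*(2) There is a panel, not depending on $L$, on which every strategy that leaks at most $L$ bits has $\mathcal E_C\ge\frac12-Cr$.*

The proof is in Appendix A.5. The conference's error would be zero without the privacy constraint. In the worst case, privacy removes all but order $n^{-1/3}$ of the advantage over a lottery, and a constant advantage requires a number of bits linear in $n$.

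## 5 Discussion

Knowing the reviewers' miscalibration always helps a private conference, but the guaranteed benefit vanishes as the conference grows. Our hard panels have very widely spread biases, and typical panels may be much more favorable.

Proposition 4.1 and the positive results use only that the $X_j$ are independent with continuous c.d.f.s. They therefore extend to noisy reviews if the target $u_i$ is redefined as $F_{\mathcal A(i)}(s_i)$, the percentile of the score within its reviewer's distribution.

We have not determined the leading constant for the acceptance error. It is also open how the worst case changes with several reviews per paper, or when leakage is measured against an adversary who targets a single paper.

# Appendices

## A Proofs

We use two facts repeatedly. First, let $m_i=\mathbb E[u_i-\frac12\mid S]$. By Cauchy–Schwarz, every private strategy satisfies
$$\text{correlation}^2\le\frac{12}n\sum_i\mathbb E m_i^2.\tag{A.1}$$

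Second, suppose that the posterior of $\mathcal A$ given $S$ is uniform on a set $\mathcal F$. Then the adversary succeeds with probability $|\mathcal F|^{-1}\int\max_{A\in\mathcal F}g(y\mid S,A)\,dy$, where densities are taken with respect to a common dominating measure. Leakage at most $L$ therefore means
$$\int\max_{A\in\mathcal F}g(y\mid S,A)\,dy\le2^L.\tag{A.2}$$
For $L=0$ this forces all of these densities to coincide. On such panels, a strategy with zero leakage agrees almost surely with a private one.

### A.1 Proof of Proposition 4.1

If $\mathcal A(i)=j$, then $F_j(s_i)=u_i$, and so
$$\widehat u_i=U_j+\xi_j,\qquad \xi_j=\sum_{k\ne j}\big(F_k(X_j)-\mathbf 1\{X_k<X_j\}\big).\tag{A.3}$$
Given $U_j$ and $\mathcal A$, the summands are independent and centered, with variances $F_k(X_j)(1-F_k(X_j))$. Summing over $k\ne j$ gives the claim. ∎

### A.2 Proof of Proposition 4.2

In this section and the next, we replace each score $s$ by $\sum_jF_j(s)$. Every $F_j$ is constant wherever this sum is constant, so the change almost surely preserves ranks and percentiles. On the new scale the $F_j$ are 1-Lipschitz on $[0,n]$, with $\sum_jF_j(x)=x$ and $\sum_jf_j=1$.

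The score of a random paper is now uniform on $[0,n]$. The conditional mean of its percentile given its score $x$ is
$$\tfrac12+\sum_jf_j(x)\big(F_j(x)-\tfrac12\big)=\tfrac12-\tfrac12V'(x).$$
The best rule of the stated form thus has squared correlation $\frac3n\int_0^nV'^2$.

We have $V(0)=0$ and $V(x)=x-\sum_jF_j(x)^2\ge x-x^2$. Hence
$$\int_0^{1/2}V'^2\ge2\int_0^{1/2}V'(x)(1-2x)\,dx-\frac16=4\int_0^{1/2}V-\frac16\ge\frac16.$$
The same bound holds on $[n-\frac12,n]$ by symmetry. The squared correlation is therefore at least $1/n$.

For equality, take $F_j(s)=\frac12+\frac12\sin\frac{\pi(s-j)}2$ for $s\in[j-1,j+1]$ on the original scale. Then $V=\frac14$ for $1\le s\le n$, and only one reviewer is active at each end. On the new scale, $V=x-x^2$ on $[0,\frac12]$, $V$ is constant on $[\frac12,n-\frac12]$, and the upper end is symmetric. So $\int V'^2=\frac13$. ∎

### A.3 Proof of Theorem 4.3(1)

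The algorithm does not use the assignment, so it is private. Let $\omega(x)$ be the angle from step 3, and put
$$\gamma=-\frac{\cot\omega}{12v},\qquad c_0=\frac1{12v^2\sin^2\omega},\qquad c=(1-\varepsilon)c_0.$$
Since $\omega'=c_0/v$, we have
$$\gamma'=c_0^2,\qquad c_0'=24\gamma c_0^2.\tag{A.4}$$
By (A.3), the centered output for the paper of reviewer $j$ is
$$Y_j=\gamma(X_j)+c(X_j)\big(U_j-\tfrac12+\xi_j\big).$$
Define
$$G=\sum_j\mathbb E\big[2Y_j(U_j-\tfrac12)-Y_j^2\big].$$
If $G>0$, then the correlation is positive and its square is at least $12G/n$.

For smooth $\psi$, integration by parts over $[0,n]$ gives
$$\sum_j\mathbb E\big[\psi(X_j)(U_j-\tfrac12)\big]=\frac12\int\psi'V,\qquad \sum_j\mathbb E\big[\psi(X_j)(U_j-\tfrac12)^2\big]=\frac1{12}\int\psi-\int\psi'P,$$
where $P=\frac16\sum_jF_j(1-F_j)(1-2F_j)$. Note that $|P|\le V/6$. Using Proposition 4.1, we obtain
$$\sum_j\mathbb E\big[2Y_j(U_j-\tfrac12)\big]\ge\int\Big(\gamma'V+\frac c6-\frac{|c'|V}3\Big),$$
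$$\sum_j\mathbb EY_j^2\le\int\Big(\gamma^2+(\gamma c)'V+c^2\big(V+\tfrac14\big)\Big).$$
Therefore
$$G\ge\int\Big(\frac c6-\gamma^2-\frac{c^2}4\Big)+\int V\Big(\gamma'-c^2-(\gamma c)'-\frac{|c'|}3\Big).\tag{A.5}$$

Only the second integral depends on the panel. By (A.4), the coefficient of $V$ in it is at least
$$c_0^2\big(\varepsilon-c_0-24\gamma^2-8|\gamma|\big).$$
We have $v\sim(n/6\pi)^{1/3}$, so $|\gamma|=O(n^{-4/21})$ and $c_0=O(n^{-8/21})$. Both are $o(\varepsilon)$. The coefficient is thus nonnegative for large $n$, and we can drop the second integral.

Substituting $dx=12v^3\sin^2\omega\,d\omega$ gives
$$\int c=(1-\varepsilon)(\pi-2\varepsilon)v,\qquad \int\gamma^2\le\frac{\pi v}{24},\qquad\int c^2=o(v).$$
Hence $G\ge(1-o(1))\pi v/8$, and $12G/n\ge(1-o(1))(3\pi/4n)^{2/3}$. ∎

### A.4 Proof of Theorem 4.3(2)

We construct a panel and bound the right side of (A.1), one short interval of scores at a time. Throughout, $\|\cdot\|$ denotes the $L^2$ norm of a random variable or of a function on $\mathbb R$.

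**The panel.** Fix an integer $M\ge2$ and a finitely supported distribution $q$ of widths in $(0,M]$, with positive mass above $1$. Let $\bar w$ be its mean and $w_{\min}$ its smallest width. Constants in $O(\cdot)$ may depend on $M$ and $q$, which we choose at the end. Put
$$\ell=\Big(\frac{4\pi^2n}3\Big)^{1/3},\qquad\lambda(x)=\frac{2n}\ell\sin^2\frac{\pi x}\ell\quad\text{on }[0,\ell],$$
and $\lambda=0$ elsewhere. Then $\int\lambda=n$. On $(0,\ell)$ we have
$$\frac{\lambda'^2}\lambda=6\cos^2\frac{\pi x}\ell,\qquad|\lambda''|\le3,\qquad\lambda(x)\asymp\min\{x,\ell-x\}^2.\tag{A.6}$$

Divide the line into *cells* at the points $z$ for which $\int_0^z(1+\lambda)^{3/4}$ is an integer. Each reviewer's score will be uniform on an interval $I_j$ that is a union of cells, so $\beta_j$ has the stated form. There are two kinds of reviewer.

- *Ordinary reviewers.* For each width $w$, take $n_w=\lfloor q_w(n-n^{0.35})\rfloor$ intervals of length $w$. Center them at the $(k-\frac12)/n_w$ quantiles of the density $\lambda/n$, for $1\le k\le n_w$. Round each interval outward to cell boundaries.
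- *Wide reviewers.* The remaining $R=n^{0.35}+O(1)$ reviewers all use the interval $\Omega$ obtained by rounding $[-M-1,\ell+M+1]$ outward. It contains every ordinary interval.

An assignment $A$ has likelihood $\prod_j|I_j|^{-1}$ if $s_i\in I_{A(i)}$ for all $i$, and zero otherwise. The posterior is thus uniform on its support, and by (A.2) it suffices to treat private strategies. Uniformity also gives the following fact.

**Swap principle.** *Suppose that a function of $(S,\mathcal A)$ vanishes unless $X_j,X_k\in I_j\cap I_k$, and changes sign when reviewers $j$ and $k$ exchange papers. Then its conditional mean given $S$ is zero.*

Call a cell *interior* if its midpoint lies in $[n^{1/10},\ell-n^{1/10}]$. By (A.6), the expected number of scores in the other cells is $O(n^{3/10})=o(\ell)$. Since $|m_i|\le\frac12$, these scores contribute $o(\ell)$ to $\sum_i\mathbb Em_i^2$.

Now fix an interior cell $C$ with midpoint $t$ and length $h$, and abbreviate $\lambda=\lambda(t)$ and $\lambda'=\lambda'(t)$. Then
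$$\lambda\gtrsim n^{1/5},\qquad h\asymp\lambda^{-3/4},\qquad R/|\Omega|=O(n^{1/60})=o(\lambda^{1/4}).\tag{A.7}$$
All cells within a bounded distance of $t$ have length of order $h$. Every estimate below is uniform over interior cells. Sums over reviewers range over ordinary reviewers unless stated otherwise.

**Step 1: Local sums.** Define
$$\Lambda=\sum_jf_j(t),\qquad\mu=\frac1\Lambda\sum_jf_j(t)\big(F_j(t)-\tfrac12\big),\qquad\varphi_j=F_j(t)-\tfrac12-\mu.$$
Then $\sum_j\varphi_jf_j(t)=0$. We define $\varphi_j$ for wide reviewers by the same formula, and $|\varphi_j|\le1$ in all cases. Also define
$$B(s)=\sum_j\varphi_jf_j(t)f_j(s),\qquad\chi(s)=\sum_jf_j(s)\big(\mathbf 1\{s>t\}-1+F_j(t)\big).$$
Both functions integrate to zero and are supported in $D=[t-M-1,t+M+1]$.

We claim that, uniformly for $s,s'\in D$ off the cell boundaries, and with $z=s-t$,
$$\Lambda=(1+o(1))\lambda,\qquad\Lambda\mu=-\frac{\bar w\lambda'}{12}+O(\lambda^{1/4}),\qquad\sum_jF_j(t)(1-F_j(t))=\Big(\frac{\bar w}6+o(1)\Big)\lambda,\tag{A.8}$$
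$$\frac1\lambda\sum_jf_j(s)f_j(s')=\sum_wq_w\frac{(w-|s-s'|)_+}{w^2}+o(1),\tag{A.9}$$
$$\frac{B(s)}\lambda=-\sum_wq_w\frac{z(w-|z|)_+}{2w^3}+o(1),\qquad\frac{\chi(s)}\lambda=\operatorname{sign}(z)\sum_wq_w\frac{(w-|z|)_+^2}{2w^2}+o(1).\tag{A.10}$$

To prove this, first omit the term $\mu$ from the definition of $B$. Before rounding, each summand is then a function $p_w(b)$ of the center $b$. This function is bounded, has total variation $O(1)$, and vanishes unless $|b-t|=O(1)$. There are four sources of error.

- Rounding changes a summand by $O(h)$, except for the $O(\lambda h)$ reviewers with an endpoint within $O(h)$ of $t$, $s$ or $s'$. The total change is $O(\lambda h)=O(\lambda^{1/4})$.
- The counting function of the centers of width $w$ is within $\frac12$ of $(n_w/n)\int_{-\infty}^b\lambda(x)\,dx$. Replacing the sum by an integral therefore costs $O(1)$.
- Replacing $n_w/n$ by $q_w$ costs $O(\lambda n^{-0.65})=O(\lambda^{1/4})$.
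- Replacing $\lambda(b)$ by $\lambda+\lambda'(b-t)$ costs $O(1)$, by (A.6).

Each sum thus equals
$$\sum_wq_w\int p_w(b)\big(\lambda+\lambda'(b-t)\big)\,db+O(\lambda^{1/4}).$$
For $\Lambda\mu$, we have $p_w(b)=(t-b)/w^2$ on $|b-t|\le w/2$, which gives the middle formula of (A.8). In particular $\mu=O(\lambda^{-1/2})$, so the omitted term of $B$ is $O(\lambda^{1/2})$. In the other sums the $\lambda'$ term is $O(\lambda^{1/2})$, and evaluating $\int p_w$ gives the stated formulas.

**Step 2: Reduction to an additive statistic.** Let
$$W=\sum_j\varphi_j\mathbf 1\{X_j\in C\}.$$
We will show that $\mathbb E[W\mid S]$ has norm of order at most $h\sqrt\lambda$, and identify the constant.

Let $J$ be the set of ordinary reviewers with $C\subseteq I_j$, so that $|J|=O(\lambda)$. Define
$$T=\sum_{j,k\in J,\ j\ne k}(\varphi_j-\varphi_k)\,\mathbf 1\{X_j\in C\}\,\frac{\mathbf 1\{X_k\in I_j\}}{|I_j\cap I_k|}.$$
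The swap principle applies to the sum of the $(j,k)$ and $(k,j)$ terms. Hence $\mathbb E[T\mid S]=0$. Write
$$\mathbf 1\{X_j\in C\}=hf_j(t)+\alpha_j,\qquad\frac{\mathbf 1\{X_k\in I_j\}}{|I_j\cap I_k|}=f_k(t)+\eta_{jk},$$
where $\alpha_j$ is a centered function of $X_j$ and $\eta_{jk}$ is a centered function of $X_k$. Since $\sum_k(\varphi_j-\varphi_k)f_k(t)=\Lambda\varphi_j$, expanding $T$ gives
$$W=T/\Lambda+H+Q,\tag{A.11}$$
where, with sums over distinct $j,k\in J$,
$$H=-\frac h\Lambda\sum_{j,k}(\varphi_j-\varphi_k)f_j(t)\,\eta_{jk},\qquad Q=-\frac1\Lambda\sum_{j,k}(\varphi_j-\varphi_k)\,\alpha_j\eta_{jk}.$$

Let $r_j$ be the smaller of $w_{\min}/2$ and the distance from $t$ to the boundary of $I_j$. Each $I_k$ with $k\in J$ extends at least $w_{\min}/2$ on one side of $t$, so $|I_j\cap I_k|\ge r_j$. Consequently $\mathbb E\eta_{jk}^2=O(1/r_j)$. Also $\mathbb E\alpha_j^2=O(h)$.

We have $r_j\ge h/2$, and for $y\ge h/2$ the number of $j\in J$ with $r_j\le y$ is $O(\lambda y)$. It follows that
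$$\sum_{j\in J}r_j^{-1/2}=O(\lambda),\qquad\sum_{j\in J}r_j^{-1}=O(\lambda\log\lambda).$$
For each $k$, the part of $H$ that depends on $X_k$ therefore has norm $O(h)$, and these parts are independent. The terms of $Q$ belonging to different unordered pairs are orthogonal. Thus
$$\|H\|^2=O(\lambda h^2),\qquad\|Q\|^2=O(h\log\lambda)=o(\lambda h^2).\tag{A.12}$$

**Step 3: Reduction to a symmetric statistic.** Consider the finite-dimensional space of statistics $\sum_j\psi_j(X_j)$, where each $\psi_j$ is constant on cells and $\mathbb E\psi_j(X_j)=0$. It contains $H$. It also contains the subspace of symmetric statistics
$$\Psi=\sum_j\big(\psi(X_j)-\mathbb E\psi(X_j)\big),\qquad\psi\text{ constant on cells}.$$
Write $H=H_0+H_1$, where $H_0$ is the orthogonal projection of $H$ onto this subspace and $H_1=\sum_j\psi_j(X_j)$. Orthogonality of $H_1$ to every $\Psi$ says that $\sum_j\psi_jf_j=0$ almost everywhere.

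We use the wide reviewers to show that $H_1$ is nearly invisible from the scores. For ordinary $j$ and wide $k$, the swap principle applies to $(\psi_j(X_j)-\psi_j(X_k))f_j(X_k)$. Sum over $j$ and $k$, and use $\sum_j\psi_jf_j=0$. This gives
$$\mathbb E\Big[\sum_j\psi_j(X_j)Z_j\,\Big|\,S\Big]=0,\qquad Z_j=\frac{|\Omega|}R\sum_{k\text{ wide}}f_j(X_k).$$
The $Z_j$ are independent of the ordinary scores, with mean $1$ and variance $O(|\Omega|/R)=o(1)$. Therefore
$$\big\|\mathbb E[H_1\mid S]\big\|^2\le\Big\|\sum_j\psi_j(X_j)(1-Z_j)\Big\|^2=\sum_j\mathbb E\psi_j(X_j)^2\operatorname{Var}Z_j=o(\|H_1\|^2).$$
Together with (A.11) and (A.12), this yields
$$\big\|\mathbb E[W\mid S]\big\|\le\|H_0\|+o(h\sqrt\lambda).\tag{A.13}$$

Each $\Psi$ is unchanged when two ordinary reviewers exchange papers, so the swap principle also gives $\mathbb E[T\Psi]=0$. Moreover $\mathbb E[Q\Psi]=0$, since every term of $Q$ is centered in each of two independent variables. By (A.11),
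$$\mathbb E[H\Psi]=\mathbb E[W\Psi]=\sum_j\varphi_jhf_j(t)\Big(\psi(t)-\int\psi f_j\Big)=-h\int\psi B.$$
Consequently,
$$\|H_0\|=h\sup_{\Psi\ne0}\frac{|\int\psi B|}{\|\Psi\|}.\tag{A.14}$$

**Step 4: Comparison with the rank.** Write $B=-\chi/2+e$. The integral $\int\psi\chi$ is the covariance of $\Psi$ with the number of ordinary scores above $t$. By (A.8) and Cauchy–Schwarz,
$$\frac12\Big|\int\psi\chi\Big|\le\sqrt\lambda\,\big(\sqrt{\bar w/24}+o(1)\big)\|\Psi\|.\tag{A.15}$$
The remainder $e$ is supported in $D$ and has integral zero. By (A.10), $\|e\|=\lambda(\delta_q+o(1))$, where
$$\delta_q=\Big\|\sum_wq_we_w\Big\|,\qquad e_w(z)=\operatorname{sign}(z)\Big[\frac{(w-|z|)_+^2}{4w^2}-\frac{|z|(w-|z|)_+}{2w^3}\Big].$$

To bound $\int\psi e$, let $p=|D|=2M+2$ and let $\bar\psi$ be the average of $\psi$ over $D$. Then
$$\int_D(\psi-\bar\psi)^2=\frac1{2p}\iint_{D^2}(\psi(s)-\psi(s'))^2\le\frac{p^2}2\iint_{D^2,\ |s-s'|\le1}(\psi(s)-\psi(s'))^2.$$
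For the inequality, divide the segment from $s$ to $s'$ into $p$ equal steps and apply Cauchy–Schwarz. The map from $(s,s')$ to the endpoints of any one step has Jacobian $1/p$.

On the other hand,
$$\|\Psi\|^2=\frac12\iint(\psi(s)-\psi(s'))^2\sum_jf_j(s)f_j(s')\,ds\,ds'.$$
By (A.9), for $s,s'\in D$ with $|s-s'|\le1$, the sum here is at least $\lambda(\Gamma_q-o(1))$, where $\Gamma_q=\sum_wq_w(w-1)_+/w^2>0$. It follows that
$$\Big|\int\psi e\Big|=\Big|\int_D(\psi-\bar\psi)e\Big|\le\sqrt\lambda\,\Big(\frac{p\,\delta_q}{\sqrt{\Gamma_q}}+o(1)\Big)\|\Psi\|.$$
Combining this with (A.13)–(A.15), we obtain
$$\big\|\mathbb E[W\mid S]\big\|^2\le(\kappa_q+o(1))\lambda h^2,\qquad\kappa_q=\Big(\sqrt{\frac{\bar w}{24}}+\frac{(2M+2)\delta_q}{\sqrt{\Gamma_q}}\Big)^2.\tag{A.16}$$

**Step 5: Summing over cells.** Let $W'$ be the analogue of $W$ for the wide reviewers, and put $G_C=\mathbb E[W+W'\mid S]$. By (A.7), both $\mathbb E|W'|$ and $\|W'\|^2$ are $O(Rh/|\Omega|)=o(\lambda h^2)$. Since $\mathbb EW=0$, we get
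$$\mathbb EG_C^2\le(\kappa_q+o(1))\lambda h^2,\qquad\mu\,\mathbb EG_C=o(h).$$

Let $N$ be the total number of scores in $C$, so that $\mathbb EN=(1+o(1))\lambda h\asymp\lambda^{1/4}$. Given $S$, the reviewers of these $N$ papers are exchangeable, because every $I_j$ is a union of cells. Each $F_j$ varies by $O(h)$ on $C$. Hence, whenever $s_i\in C$,
$$m_i=\mu+G_C/N+O(h).\tag{A.17}$$

By Chernoff's bound, the event $N<(1-\lambda^{-1/16})\mathbb EN$ has probability at most $\exp(-c\lambda^{1/8})$ for some $c>0$. On that event, $G_C^2/N\le N\le\mathbb EN$. With the convention $G_C/N=0$ when $N=0$, it follows that
$$\mathbb E\big[N(\mu+G_C/N)^2\big]=\mu^2\,\mathbb EN+2\mu\,\mathbb EG_C+\mathbb E[G_C^2/N]\le h\Big(\frac{\bar w^2\lambda'^2}{144\lambda}+\kappa_q+o(1)\Big).$$
The error terms in (A.17) have expected sum of squares $O(\lambda h^3)=o(h)$ in each cell. By the triangle inequality in $L^2$, they do not affect the leading term. Summing over cells and using $\int_0^\ell\lambda'^2/\lambda=3\ell$, we conclude that
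$$\sum_i\mathbb Em_i^2\le\Big(\frac{\bar w^2}{48}+\kappa_q+o(1)\Big)\ell.\tag{A.18}$$

**Step 6: Choosing the widths.** For $z>0$, put $k(w)=\frac14(1-z/w)^2$. Then $e_w(z)=k(w)-k'(w)$ for $w\ge z$, and $e_w(z)=0$ for $w<z$. Since $k(z)=0$,
$$\int_0^\infty e_w(z)\exp(-w)\,dw=\Big[-k(w)\exp(-w)\Big]_{w=z}^\infty=0.$$
The same holds for $z<0$, because $e_w$ is odd. Exponentially distributed widths therefore cancel the remainder exactly.

We have $\|e_w\|\le w^{1/2}+w^{-1/2}$, and $w\mapsto e_w$ is continuous into $L^2$. Let $q$ be a sufficiently fine discretization of the standard exponential law conditioned on $[M^{-4},M]$. Then $\delta_q=O(M^{-2})$, with an absolute constant. As $M\to\infty$, we also have $\bar w\to1$, while $\Gamma_q$ stays bounded away from zero. Thus $\kappa_q\to\frac1{24}$, and the coefficient in (A.18) tends to $\frac1{48}+\frac1{24}=\frac1{16}$.

Let $M$ grow sufficiently slowly with $n$. By (A.1), the squared correlation is at most
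$$(1+o(1))\,\frac{12}n\cdot\frac\ell{16}=(1+o(1))\Big(\frac{3\pi}{4n}\Big)^{2/3}.\qquad∎$$

### A.5 Proof of Theorem 4.4

Let $d_i=\pm1$ indicate whether paper $i$ is accepted, and let $\sigma_i^*=\pm1$ indicate whether it is in the better half. Then
$$\mathcal E_C=\frac12-\frac1{2n}\sum_i\mathbb E[d_i\sigma_i^*],\qquad\mathbb E\sum_i|\sigma_i-\sigma_i^*|=\mathbb E\Big|\sum_i\sigma_i\Big|\le\sqrt n.\tag{A.19}$$

**Part (1).** The probabilities in step 4 lie in $[0,1]$ and sum to $n/2$. To realize them, lay intervals of these lengths end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Since $\sum_i\sigma_i^*=0$,
$$\sum_i\mathbb E[d_i\sigma_i^*]=\frac12\sum_i\mathbb E[y_i\sigma_i^*]\ge\frac12\Big(\sum_i\mathbb E[y_i\sigma_i]-\sqrt n\Big).$$
It therefore suffices to show that $\sum_i\mathbb E[y_i\sigma_i]$ is at least a constant times $nr$.

In step 1, the output depends on the assignment only through $k=\min\{\lfloor L\rfloor,n\}$ bits. Revealing $k$ bits multiplies the adversary's success probability by at most $2^k$, so the leakage is at most $L$. A sum of $b$ independent signs has mean absolute value at least $\sqrt{b/3}$, by Hölder's inequality and its second and fourth moments. Each block has size at least $n/(2k)$. Hence $\sum_i\mathbb E[y_i\sigma_i]\ge\sqrt{nk/6}$, which suffices because $L\ge n^{1/3}$.

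Steps 2 and 3 are private, and in these cases $r\le2n^{-1/3}$. In step 2,
$$\sum_i\mathbb E[y_i\sigma_i]=2\sum_j\min\{F_j(t),1-F_j(t)\}\ge2V(t)\ge n^{2/3}.$$

In step 3 we have $V<\tau^2/2$ everywhere. Condition on $U_j$, and consider $\xi_j$ from (A.3). First,
$$\mathbb E\cos(\xi_j/\tau)\ge1-\frac{V(X_j)}{2\tau^2}\ge\frac34.$$
Next, $|\operatorname{Im}(zz')|\le|\operatorname{Im}z|+|\operatorname{Im}z'|$ for $z,z'$ in the unit disc. Apply this to the characteristic functions of the summands of $\xi_j$, which are independent, centered and bounded by $1$. With $|\sin x-x|\le|x|^3/6$, we get
$$|\mathbb E\sin(\xi_j/\tau)|\le\frac{V(X_j)}{6\tau^3}\le\frac1{12\tau}.$$
Finally, $\sin x\ge0.95x$ on $[0,\frac12]$, and $\mathbb E|U_j-\frac12|=\frac14$. The addition formula for the sine now gives
$$\mathbb E[y_i\sigma_i]\ge\frac34\cdot\frac{0.95}{4\tau}-\frac1{12\tau}\ge\frac1{12\tau}.$$
The sum over $i$ is at least $n^{2/3}/12$, as required.

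**Part (2).** Let $K=n^{2/3}$ and
$$\beta_j(\theta)=j-K\ln(1-\Phi(\theta)).$$
Then $X_j-j$ is exponential with mean $K$. The likelihood of an assignment $A$ is
$$K^{-n}\exp\Big(-\frac{\sum_is_i-\sum_jj}K\Big)\prod_i\mathbf 1\{A(i)<s_i\},$$
so the posterior is uniform on its support.

We can sample this posterior by processing the scores in increasing order. At score $t$, choose uniformly among the unused reviewers $j<t$. The number of options does not depend on the earlier choices, so the result is uniform. Under the true assignment, the set of options at an observed score $t$ is
$$\mathcal P(t)=\{j:j<t\le X_j\}.$$

*Information in the scores.* Put $\bar\sigma_i=\mathbb E[\sigma_i\mid S]$ and
$$\Delta(t)=\sum_{j\in\mathcal P(t)}\operatorname{sign}(t-j-K\ln2).$$
Given $S$ and the reviewers of all lower scores, $\sigma_i$ has mean $\Delta(s_i)/|\mathcal P(s_i)|$. By Jensen's inequality,
$$\sum_i\mathbb E|\bar\sigma_i|\le\sum_j\mathbb E\frac{|\Delta(X_j)|}{|\mathcal P(X_j)|}=\frac1K\int_0^\infty\mathbb E|\Delta(t)|\,dt.$$
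The equality holds because $f_j(t)=\Pr(j\in\mathcal P(t))/K$, and $\mathcal P(t)$ depends on $X_j$ only through the event $X_j\ge t$.

The variable $\Delta(t)$ is a sum of independent terms, with variance at most $\mathbb E|\mathcal P(t)|\le K+1$. The function $z\mapsto\exp(-z/K)\operatorname{sign}(z-K\ln2)$ has integral zero and total variation $O(1)$ on $(0,\infty)$. Comparing a sum with an integral gives
$$|\mathbb E\Delta(t)|\le O(1)+K\exp(-t/K)\qquad(0\le t\le n).$$
For $t>n$, we have $\mathbb E|\Delta(t)|\le\mathbb E|\mathcal P(t)|\le(K+1)\exp(-(t-n)/K)$. Therefore
$$\sum_i\mathbb E|\bar\sigma_i|=O\big(n/\sqrt K+K\big)=O(n^{2/3}).\tag{A.20}$$

*Information in the leakage.* Fix $S$ and a sign vector $d$, and let $Z_d=\sum_id_i(\sigma_i-\bar\sigma_i)$. Reveal the reviewers in increasing order of score. Suppose that $j$ and $j'$ are two options at some step. Exchanging them is a bijection between the two sets of possible completions. It changes at most two of the $\sigma_i$, and so changes $Z_d$ by at most $4$.

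Each increment of the Doob martingale of $Z_d$ thus lies in an interval of length $4$. By Hoeffding's lemma,
$$\mathbb E[\exp(\alpha Z_d)\mid S]\le\exp(2n\alpha^2)\qquad(\alpha>0).$$
Now let $\mathbf d$ be the random decision of a strategy that leaks at most $L$ bits. By (A.2),
$$\mathbb E[\exp(\alpha Z_{\mathbf d})\mid S]\le\sum_d\max_{A\in\mathcal F}g(d\mid S,A)\,\mathbb E[\exp(\alpha Z_d)\mid S]\le2^L\exp(2n\alpha^2).$$
Jensen's inequality and optimization over $\alpha$ give $\mathbb EZ_{\mathbf d}\le\sqrt{8nL\ln2}$. Combining this with (A.19) and (A.20),
$$\frac12-\mathcal E_C\le\frac1{2n}\Big(\sqrt n+O(n^{2/3})+\sqrt{8nL\ln2}\Big).$$
The left side is also at most $\frac12$, which completes the proof. ∎
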